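# Linearly many Lemke pivots for perturbed multi-period programs with low discounting

Claude

*Autonomous unpublished manuscript*

A $T$-period linear or concave quadratic program is studied whose data are bounded and whose primal and dual constraints can be met with a uniform margin. The linear objective coefficients and the right-hand sides receive small independent truncated normal shocks of scale $\sigma$. If the discount rate is at most a certain constant times $\sigma^2$, the Lemke algorithm solves the program in an expected number of pivots that is linear in $T$ and polynomial in the other parameters. The same hypotheses give an exponential turnpike theorem in the mean, without strict concavity. The order $\sigma^2$ is best possible: when the discount rate is a larger constant times $\sigma^2$, the expected number of pivots can be exponential in $T$.

*Key words*: Linear Complementarity, Multi-period Programs, Smoothed Analysis, Turnpike Theorems.

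## 1. Introduction

Let $A_t,B_t$ be $m\times n$-matrices, let $Q_t$ be symmetric positive semi-definite, and let $\pi=e^{-\rho}$, where $\rho\ge0$ is the discount rate. Our subject is the program

$$\max\ \sum_{t=1}^T\pi^t\big(\langle p_t,x_t\rangle-\tfrac12\langle x_t,Q_tx_t\rangle\big),\qquad A_tx_t-B_{t-1}x_{t-1}\le r_t,\quad x_t\ge0. \tag{1}$$

An initial state and a linear terminal valuation are absorbed into $r_1$ and $p_T$, so we put $B_0=B_T=0$. With current-value multipliers $u_t$, the optimality conditions are

$$\begin{aligned}Q_tx_t+A_t'u_t-\pi B_t'u_{t+1}-v_t&=p_t,\\ -A_tx_t+B_{t-1}x_{t-1}-y_t&=-r_t,\end{aligned}\tag{2}$$

where $z_t:=(x_t,u_t)$ and $w_t:=(v_t,y_t)$ are non-negative and orthogonal. A prime denotes transposition. Each period has $d:=m+n\ge2$ coordinates. With $c_t:=(p_t,-r_t)$ we abbreviate (2) to $Kz-w=c$. For every vector $z$,

$$\sum_t\pi^t\langle z_t,(Kz)_t\rangle=\sum_t\pi^t\langle x_t,Q_tx_t\rangle\ge0. \tag{3}$$

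Given a positive auxiliary vector $h$, the Lemke algorithm [15] moves through basic solutions of

$$Kz+\theta h-w=c,\qquad z,w,\theta\ge0,\quad\langle z,w\rangle=0. \tag{4}$$

Solutions of (4) are called ac-solutions (almost-complementary), and complementary solutions if $\theta=0$. We use the following standard facts [8]. If $c\le0$, no pivot is needed. Otherwise the algorithm starts at $z=0$ with the least feasible $\theta$. Under non-degeneracy, or with an anti-cycling rule, it never repeats a basis. It stops either with $\theta=0$ or on a ray of ac-solutions along which $z$ is unbounded.

Evers [11] gave a linear feasibility condition that excludes such rays when the matrix is the sum of a symmetric positive semi-definite matrix and a co-positive one. For $B_t\ge0$, our $K$ has this form. He applied the condition to the invariant optimal solutions of stationary programs, studied also in [9, 12]. Two questions lie behind that work: how much effort does pivoting require over a long horizon, and do optimal paths approach an invariant one?

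In the worst case both answers are unfavourable. We show that they change when $p_t$ and $r_t$ carry small independent shocks of scale $\sigma$. For bounded, uniformly strictly feasible programs:

(a) if $\rho$ is at most a certain constant times $\sigma^2$, the expected number of pivots is $O(T)$ (Section 2);

(b) in the same range, the mean influence of distant periods decays exponentially, and stationary programs have an attracting invariant optimal process (Sections 3 and 4);

(c) if $\rho$ is a sufficiently large constant times $\sigma^2$, the expected number of pivots can be exponential in $T$ (Section 5).

The matrices are not perturbed. They may be sparse, singular and time-dependent, and $Q_t=0$ is allowed. The shocks are part of the data and are known when the program is solved.

## 2. The main theorem

Norms are Euclidean norms and the associated operator norms. Subscripts refer to periods, and $z[i]$ is a single coordinate of $z$.

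Fix $b\ge1$ and $0<\mu\le1$. A program with nominal right-hand side $\bar c$ is called *admissible* if:

(A) all $A_t,B_t,Q_t$ have norm at most $b$;

(B) there are vectors $\bar z_t=(\bar x_t,\bar u_t)\ge0$ and $\tilde x_t$ such that every component of

$$\bar w_t:=\big(Q_t\tilde x_t+A_t'\bar u_t-\pi B_t'\bar u_{t+1},\ -A_t\bar x_t+B_{t-1}\bar x_{t-1}\big)-\bar c_t \tag{5}$$

is at least $2\mu$, and $|\bar z_t|,|\tilde x_t|,|\bar w_t|\le b$ for all $t$.

Thus the program and its dual have bounded feasible paths with a uniform margin.

The actual right-hand side is $c=\bar c+g$. The coordinates of $g$ are independent $N(0,\sigma^2)$ variables conditioned to lie in $[-\mu,\mu]$, where $0<\sigma\le\mu$. The truncation keeps the program feasible for every horizon. Put

$$R:=4000\,d\,b^9\mu^{-3},\qquad\kappa:=bR/\sigma,\qquad\gamma:=1/(18\kappa^2).$$

Note that $\kappa^2\ge d$. Our remaining hypothesis is

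$$2d\exp(-\mu^2/2\sigma^2)\le\gamma,\qquad\rho\le2\gamma=\frac{\sigma^2}{9b^2R^2}. \tag{6}$$

The first inequality holds for all sufficiently small $\sigma$. Neither inequality involves $T$.

**Theorem 2.0.** *Let the program be admissible, let* (6) *hold, and let $h$ be any fixed vector with components in $[1,b]$. Then almost surely the Lemke algorithm applied to* (4) *ends with a complementary solution, and the expected number of pivots is at most*

$$d^2\kappa^{7/2}\,T.$$

The order in $T$ cannot be lowered, since each positive coordinate of the final $z$ has to enter the basis. No effort has been made to optimize $R$ or the constants.

The proof rests on five auxiliary properties. The first bounds the path period by period. The second compares a minor of $K$ with principal minors of two neighbouring programs. The last three turn this comparison into a count.

**Proposition 2.1.** *Let the program be admissible, with $|g[j]|\le\mu$ and $1\le h[j]\le b$ for all $j$. Every ac-solution with $z\ne0$ has $\theta\le5b^2$, and so does the starting point. The ac-solutions with $\theta\le5b^2$ form a bounded set, so the algorithm cannot stop on a ray. If $\rho\le1/R$, they satisfy $|z_t|\le R$ for all $t$.*

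**Proof.** By (5), the components of $c$ are at most $3b^2+b+\mu\le5b^2$. This bounds the starting value of $\theta$. From (3) and (4),

$$\theta\sum_t\pi^t\langle h_t,z_t\rangle\le\sum_t\pi^t\langle c_t,z_t\rangle,$$

so $\theta\le5b^2$ whenever $z\neq0$.

Take an ac-solution with $\theta\le5b^2$. Put $w^*:=\bar w-g$. Its components are at least $\mu$, and $|w_t^*|\le\frac32b$. Define

$$D_t:=\langle u_{t+1}-\bar u_{t+1},\,B_t(x_t-\bar x_t)\rangle,\qquad D_0=D_T=0.$$

Subtracting (5) from (4) gives

$$\langle z_t-\bar z_t,w_t-w_t^*\rangle=\langle x_t-\bar x_t,Q_t(x_t-\tilde x_t)\rangle+\theta\langle h_t,z_t-\bar z_t\rangle-\pi D_t+D_{t-1}.$$

By complementarity the left side is at most $-\mu|z_t|+\frac32b^2$. The first term on the right is at least $-\frac14\langle\bar x_t-\tilde x_t,Q_t(\bar x_t-\tilde x_t)\rangle\ge-b^3$. The second is at least $-5b^4\sqrt d$. Hence, with $\Gamma:=8b^4\sqrt d$:

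(i) $\mu|z_t|\le\Gamma+\pi D_t-D_{t-1}$.

Multiply by $\pi^{t-1}$ and sum over $t$. The terms $D_t$ cancel, which proves boundedness.

Now let $\rho\le1/R$ and put $\Lambda:=26b\Gamma^2/\mu^2$. Since $\Lambda\le R$, we have $(1-\pi)\Lambda\le\Gamma$. The definition of $D_t$ gives:

(ii) if $\mu|z_t|\le4\Gamma$ and $\mu|z_{t+1}|\le4\Gamma$, then $|D_t|\le b(b+4\Gamma/\mu)^2<\Lambda-2\Gamma$.

Suppose the largest term $D_t$ exceeds $\Lambda$. By (i) at $t+1$, we have $\mu|z_{t+1}|\le\Gamma$ and $D_{t+1}\ge D_t-\Gamma>0$. In particular $t+1<T$, and (i) at $t+2$ gives $\mu|z_{t+2}|\le2\Gamma$. This contradicts (ii) at $t+1$.

Suppose instead that $t$ is the first index with $D_t<-\Lambda$. By (i), $\mu|z_t|\le2\Gamma$ and $D_{t-1}\le2\Gamma-\Lambda<0$. In particular $t>1$, and (i) at $t-1$ gives $\mu|z_{t-1}|\le4\Gamma$. This contradicts (ii) at $t-1$.

Thus $|D_t|\le\Lambda$ throughout, and (i) yields $|z_t|\le(\Gamma+2\Lambda)/\mu\le R$. ∎

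We write $K_{I,J}$ for the submatrix with rows $I$ and columns $J$, and $K_S:=K_{S,S}$. The set $S\setminus\{i\}$ is written $S-i$. Empty determinants equal one.

Fix coordinates $i$ and $j$, in periods $s$ and $t$ respectively, and let $\ell:=|t-s|$. Let $G$ be the matrix that retains from $K$ only the blocks containing $B_l$ or $B_l'$ with $\min(s,t)\le l<\max(s,t)$. For $\eta>0$ put

$$K^\pm:=K+(e^{\pm\eta}-1)G.$$

These are the matrices of two programs of the form (1), in which the outputs between periods $s$ and $t$ are multiplied by $e^{\pm\eta}$. So both satisfy (3).

**Proposition 2.2.** *There are sets $P^+,P^-\subset\{i,j\}$ such that, for every index set $S$ containing $i$ and $j$,*

$$|\det K_{S-j,S-i}|\le\pi^{(t-s)/2}e^{-\eta\ell}\Big(\det K^+_{S\setminus P^+}\ \det K^-_{S\setminus P^-}\Big)^{1/2}. \tag{7}$$

*Both determinants on the right are non-negative. If $j\ne i$, then $j$ belongs to only one of $P^+,P^-$.*

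**Proof.** Let $C_k$ be an $m_k\times n_k$-matrix, $k=1,2$, with $n_1-m_1=n_2-m_2$. Let $V_1,V_2$ have $n_1,n_2$ columns and equally many rows. Apply the Cauchy–Binet formula to

$$X_{12}:=\begin{pmatrix}V_1'V_2&C_1'\\-C_2&0\end{pmatrix}=\begin{pmatrix}V_1'&C_1'&0\\0&0&-I\end{pmatrix}\begin{pmatrix}V_2&0\\0&I\\C_2&0\end{pmatrix}.$$

A non-zero term must use all inner indices of both identity blocks. Therefore

$$\det X_{12}=(-1)^{m_2(m_1+1)}\sum_U\det\begin{pmatrix}V_1^U\\C_1\end{pmatrix}\det\begin{pmatrix}V_2^U\\C_2\end{pmatrix},$$

where $V_k^U$ consists of the rows $U$ of $V_k$, and $|U|=n_1-m_1$. The sum is empty if $n_1<m_1$. Define $X_{11}$ and $X_{22}$ likewise. Their determinants are the corresponding sums of squares, so Cauchy–Schwarz gives:

(i) $(\det X_{12})^2\le\det X_{11}\det X_{22}$.

For positive sequences $\alpha,\beta$ define

$$(C(\beta)x)_l:=A_lx_l-\beta_{l-1}B_{l-1}x_{l-1},\qquad K(\alpha,\beta):=\begin{pmatrix}Q&C(\alpha)'\\-C(\beta)&0\end{pmatrix},$$

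where $Q=V'V$ is the block diagonal matrix of the $Q_l$. Then $K=K(\pi,1)$.

Split $I:=S-j$ and $J:=S-i$ into their $x$- and $u$-coordinates, and put $S_1:=I_x\cup J_u$ and $S_2:=J_x\cup I_u$. In (i), take for $V_1,V_2$ the columns $I_x,J_x$ of $V$, and take $C_1=C(\alpha)_{J_u,I_x}$, $C_2=C(\beta)_{I_u,J_x}$. This gives:

(ii) $(\det K(\alpha,\beta)_{I,J})^2\le\det K(\alpha,\alpha)_{S_1}\det K(\beta,\beta)_{S_2}$.

If $i\neq j$, each of $i,j$ is missing from exactly one of $S_1,S_2$, according to whether it is an $x$- or a $u$-coordinate. If $i=j$, both sets equal $S-i$.

Let $\Delta$ be the diagonal matrix that multiplies period $l$ by $\delta_l>0$. Conjugation by $\Delta$ multiplies $\beta_l$ by $\delta_{l+1}/\delta_l$ and divides $\alpha_l$ by the same number. Hence the principal minors of $K(\alpha,\beta)$ depend only on the products $\alpha_l\beta_l$. Moreover, if $\alpha_l\beta_l=\pi$ and $\delta_{l+1}/\delta_l=\beta_l$ for all $l$, then $K(\alpha,\beta)=\Delta K\Delta^{-1}$, and:

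(iii) $\det K_{I,J}=(\delta_t/\delta_s)\det K(\alpha,\beta)_{I,J}$.

For $\min(s,t)\le l<\max(s,t)$, choose $\beta_l=\sqrt\pi\,e^{-\eta}$ if $t>s$, and $\beta_l=\sqrt\pi\,e^{\eta}$ if $t<s$. Elsewhere choose $\beta_l=\sqrt\pi$. Put $\alpha_l=\pi/\beta_l$. Then $\delta_t/\delta_s=\pi^{(t-s)/2}e^{-\eta\ell}$, and $K(\alpha,\alpha)$, $K(\beta,\beta)$ have the principal minors of $K^+$, $K^-$ in some order. Now (ii) and (iii) give (7). ∎

A complementary pair $(z,w)$ is determined by $\zeta:=z-w$, of which $z$ and $w$ are the positive and negative parts. Let $O_S$ be the open orthant in which $\zeta$ is positive on $S$ and negative elsewhere. The next property is the familiar disjointness of complementary cones, in integral form.

**Proposition 2.3.** *Let $H$ be a principal submatrix of $K$, $K^+$ or $K^-$, let $q$ be a vector, and let $F\ge0$ be measurable. Then*

$$\sum_S\det H_S\int_{O_S}F(Hz-w-q)\,d\zeta\le\int F.$$

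**Proof.** Suppose $\zeta\in O_S$ and $\zeta^\circ\in O_{S^\circ}$ have the same image under $\zeta\mapsto Hz-w-q$. By (3), a positively weighted sum of the numbers

$$(z[k]-z^\circ[k])(w[k]-w^\circ[k])=-z[k]w^\circ[k]-z^\circ[k]w[k]$$

is non-negative. This forces $S=S^\circ$. So different orthants have disjoint images. On $O_S$ the map is affine with absolute Jacobian $\det H_S$, and a change of variables finishes the proof. ∎

Let $f$ be the density of $g$. Fix $a\in[0,R]$. For $S\ni i$, let $\Omega_S$ be the set of $\zeta$ that have $\zeta[i]=a$, are positive on $S-i$ and negative off $S$, and satisfy $|z_l|\le R$ for all $l$. Integration over $\Omega_S$ is with respect to the coordinates other than $i$.

**Proposition 2.4.** *Assume* (A) *and the first inequality of* (6)*. For every vector $\bar c$,*

$$\sum_{S\ni i,j}|\det K_{S-j,S-i}|\int_{\Omega_S}f(Kz-w-\bar c)\,d\zeta\ \le\ \frac{2\kappa^{3/2}}R\,\pi^{(t-s)/2}e^{-2\gamma\ell}. \tag{8}$$

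**Proof.** The idea is that (7) gains a factor $e^{-\eta}$ per period, while passing from $K$ to $K^+$ and $K^-$ simultaneously costs only $e^{O(\eta^2)}$ per period in the density. Take $\eta:=6\gamma=1/(3\kappa^2)\le\frac16$.

(i) *Comparison of densities.* Put $\xi:=Kz-w-\bar c$ and $\xi^\pm:=K^\pm z-w-\bar c$. Then

$$\xi^\pm=\xi+(\cosh\eta-1)Gz\pm(\sinh\eta)Gz,\qquad|Gz|^2\le(\ell+1)b^2R^2\quad\text{on }\Omega_S.$$

Let $W$ be the set of periods of the program from $\min(s,t)-1$ to $\max(s,t)+1$. It has at most $\ell+3$ elements, and $\xi^\pm=\xi$ outside $W$.

Use the parallelogram law and the inequality $|\xi+q|^2\le(1+\eta^2)(|\xi|^2+\eta^{-2}|q|^2)$, with $q=(\cosh\eta-1)Gz$. For the restrictions to $W$ we get

$$\frac{|\xi_W^+|^2+|\xi_W^-|^2}{2(1+\eta^2)}\le|\xi_W|^2+\Big(\frac{(\cosh\eta-1)^2}{\eta^2}+\sinh^2\eta\Big)|Gz|^2\le|\xi_W|^2+2\eta^2|Gz|^2.$$

Let $F$ be the probability density obtained from $f$ by giving each coordinate in $W$ the untruncated law $N(0,(1+\eta^2)\sigma^2)$.

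A standard normal variable exceeds $\mu/\sigma$ in absolute value with probability at most $\exp(-\mu^2/2\sigma^2)$. So, by (6), truncation raises the density of one period by a factor at most $e^\gamma$. The change of variance alters the normalizing constant of one period by a factor at most $e^{d\eta^2/2}$. Consequently

$$f(\xi)\le e^{(\gamma+d\eta^2/2+\kappa^2\eta^2)(\ell+3)}\sqrt{F(\xi^+)F(\xi^-)}\le2e^{4\gamma\ell}\sqrt{F(\xi^+)F(\xi^-)}.$$

Here we used $d\le\kappa^2$, $\frac32\kappa^2\eta^2=3\gamma$ and $e^{12\gamma}\le2$.

(ii) *Separation of the two programs.* By (i), (7) and Cauchy–Schwarz, the left side of (8) is at most

$$2\pi^{(t-s)/2}e^{-2\gamma\ell}\sqrt{Y^+Y^-},\qquad Y^\pm:=\sum_{S\ni i,j}\det K^\pm_{S\setminus P^\pm}\int_{\Omega_S}F(\xi^\pm)\,d\zeta.$$

(iii) *Estimation of $Y^\pm$.* Fix a sign and write $P$ for $P^\pm$. Each one-dimensional factor of $F$ belonging to $W$ is bounded by $1/(2\sigma)$.

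If $j\neq i$ and $j\in P$, replace the $j$-th factor of $F$ by this bound, and hold $z[j]\in(0,R]$ fixed, to be integrated last. Column $j$ then contributes only a constant vector. This removes coordinate $j$ at the cost of a factor at most $R/\sigma$. In all cases we now discard the remaining restrictions $|z_l|\le R$.

If $i\in P$, replace the $i$-th factor of $F$ by its bound as well. Since $z[i]=a$ is fixed, Proposition 2.3 applies to the other coordinates. The remaining sum is therefore at most $1/(2\sigma)\le b/\sigma$.

If $i\notin P$, let $v$ be column $i$ of the remaining matrix, and continue to write $F$ for the remaining density. The vector $v$ is supported in $W$, and $|v|\le2b$. For $\delta>0$ put

$$F_\delta(\xi):=\sup_{0\le\varepsilon\le\delta}F(\xi-\varepsilon v).$$

Since $F$ is an isotropic normal density on $W$, integration along lines parallel to $v$ gives $\int F_\delta\le1+\delta b/\sigma$. Increasing $\zeta[i]$ from $a$ to $a+\varepsilon$ produces a point of the corresponding open orthant and moves its image by $\varepsilon v$. Integrate over $0<\varepsilon<\delta$ and apply Proposition 2.3 to $F_\delta$. It follows that $\delta$ times the remaining sum is at most $1+\delta b/\sigma$. Letting $\delta\to\infty$, that sum is again at most $b/\sigma$.

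The factor $R/\sigma$ occurs for at most one sign. Hence

$$\sqrt{Y^+Y^-}\le(b/\sigma)\sqrt{R/\sigma}\le\kappa^{3/2}/R,$$

and (ii) gives (8). ∎

**Proposition 2.5.** *Assume* (6)*. Let $K(\lambda),\bar c(\lambda)$ depend polynomially on $\lambda\in[0,1]$, where each $K(\lambda)$ belongs to a program with discount factor $\pi$ satisfying* (A)*. Suppose that, whenever all $|z_l|\le R$, the components of $\partial_\lambda\big(K(\lambda)z-\bar c(\lambda)\big)$ in period $t$ are at most $\delta_t$ in absolute value.*

*For a coordinate $i$ in period $s$ and $a\in[0,R]$, let $\nu_i(a)$ be the number of triples $(\lambda,z,w)$ with*

$$K(\lambda)z-w=\bar c(\lambda)+g,\quad z,w\ge0,\quad\langle z,w\rangle=0,\quad z[i]=a,\quad w[i]=0,\quad\max_l|z_l|\le R.$$

*Then*

$$\mathbf E\,\nu_i(a)\le\frac{2d\kappa^{3/2}}R\sum_t\delta_te^{-\gamma|t-s|}.$$

**Proof.** Consider the map $\Psi(\lambda,\zeta):=K(\lambda)z-w-\bar c(\lambda)$ on $\{\zeta[i]=a\}$. Its domain and its target space both have dimension $dT$. Points at which a coordinate of $\zeta$ other than $i$ vanishes have an image of measure zero, and can be ignored. The area formula [10] therefore gives

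$$\mathbf E\,\nu_i(a)=\sum_{S\ni i}\int_0^1\!\!\int_{\Omega_S}|\det D\Psi|\,f(\Psi)\,d\zeta\,d\lambda.$$

The columns of $D\Psi$ are the columns $S-i$ of $K(\lambda)$, the negative unit vectors off $S$, and $\partial_\lambda\Psi$. Expansion along the last of these gives

$$|\det D\Psi|\le\sum_{j\in S}|\partial_\lambda\Psi[j]|\ |\det K(\lambda)_{S-j,S-i}|.$$

Apply (8) for each $\lambda$ and $j$. Each period has $d$ coordinates, and $\pi^{(t-s)/2}\le e^{\gamma|t-s|}$ by (6). ∎

**Proof of Theorem 2.0.** Since $c$ has a density, (4) is almost surely non-degenerate. By (6) we have $\rho\le1/R$. So Proposition 2.1 shows that the algorithm ends with a complementary solution, and that $\theta\le5b^2$ and $|z_t|\le R$ along the way.

Each pivot produces a new basic solution. Every one of them except the last has a coordinate $i$ with $z[i]=w[i]=0$. Apply Proposition 2.5 with

$$K(\lambda)=K,\qquad\bar c(\lambda)=\bar c-5b^2\lambda h,\qquad\delta_t=5b^3\le R/800.$$

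Since $\sum_te^{-\gamma|t-s|}\le1+2/\gamma\le37\kappa^2$, the expected number of pivots is at most

$$1+\sum_i\mathbf E\,\nu_i(0)\le1+\tfrac{74}{800}\,d^2\kappa^{7/2}T\le d^2\kappa^{7/2}T.\qquad∎$$

We now compare the theorem with earlier work. Exponential Lemke paths go back to Murty [17]. Counting pivots through the probabilities of complementary cones is Smale's approach [21]. Adler and Megiddo [1] obtained quadratic bounds for linear programs with random sign-symmetric data.

Smoothed analysis was introduced by Spielman and Teng [22]. It perturbs every matrix entry, which destroys the period structure. The bound of Bach and Huiberts [3] in that model grows with the $11/4$-th power of the dimension. Closest to our setting are Kelner and Spielman [13] and Bach, Black, Huiberts and Kafer [2], who perturb right-hand sides and prove polynomial bounds for shadow vertex methods.

To my knowledge, no earlier result gives a bound linear in the horizon for this class of programs. Nor would a general polynomial bound for positive semi-definite problems suffice. For fixed $\pi<1$, the row scaling in (3) that makes $K$ positive semi-definite also makes the late shocks exponentially small in $T$.

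Three devices in the proof have known origins. The quantity $D_t$ is a Lyapunov function of the type used by Cass and Shell [5]. Exponential conjugation is the method of Combes and Thomas [7]. The use of two opposite deformations, so that first-order costs cancel, appears in Pfister [19] and, for random band matrices, in [6]. Inequality (7) is what allows the last two to be applied to a basis that itself depends on the shocks.

## 3. The turnpike property

Here the periods of a program may form any finite interval of integers. All programs share $m,n,b,\mu,\pi$ and one sequence of shocks $(g_t)_{t\in\mathbf Z}$.

An admissible program almost surely has a unique complementary solution. Indeed, almost surely $c$ avoids the images of the orthant boundaries and of the orthants with $\det K_S=0$, and then the proof of Proposition 2.3 gives uniqueness.

Two programs are said to *agree at* $t$ if $t$ is a period of neither, or if it is a period of both and they have the same $Q_t,A_t,B_{t-1},B_t,\bar c_t$.

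**Theorem 3.0.** *Assume* (6)*. Let two admissible programs contain period $s$ and agree at every $t$ with $|t-s|<L$, where $L\ge0$ is an integer. Then their complementary solutions satisfy*

$$\mathbf E\,|z_s-z_s^\circ|\le600\,d^2\kappa^{9/2}e^{-\gamma L}.$$

**Proof.** Extend both programs to a common interval. In the added periods let all matrices, $\bar z_t$ and $\tilde x_t$ be zero, and let all components of $\bar c_t$ equal $-2\mu$. These periods are decoupled from the others and have $z_t=0$. Admissibility is preserved, because (B) implies $2\mu\sqrt d\le b$.

Interpolate $Q_t,A_t,B_t,\bar z_t,\tilde x_t,\bar w_t$ linearly between the two programs, and define $\bar c(\lambda)$ by (5). Every intermediate program is admissible.

At a period of agreement the matrices are constant. Hence $\bar c_t(\lambda)$ is affine with equal end values, and so is constant too. There we may take $\delta_t=0$ in Proposition 2.5. At any other period the derivative is bounded by $6bR+14b^2$, so we may take $\delta_t=7bR$. Since $\sum_{|l|\ge L}e^{-\gamma|l|}\le37\kappa^2e^{-\gamma L}$, each coordinate $i$ of period $s$ satisfies:

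(i) $\mathbf E\,\nu_i(a)\le518\,bd\,\kappa^{7/2}e^{-\gamma L}$ for $0\le a\le R$.

Fix $g$, and consider the set of pairs $(\lambda,z)$ in which $z$ is a complementary solution of program $\lambda$. By Proposition 2.1 this set is compact, has $|z_l|\le R$ throughout, and has a non-empty fibre over each $\lambda$. The fibres are convex, being the sets of saddle points of concave programs. So the set is connected, and the coordinate $z[i]$ takes on it every value between its two end values. Therefore:

(ii) $|z[i]-z^\circ[i]|\le\int_0^R\nu_i(a)\,da$.

Take expectations in (ii), use (i) and $bR\le\kappa$, and sum over the $d$ coordinates. ∎

Thus, under these hypotheses, a look-ahead of $O(\kappa^2\log(d\kappa/\varepsilon))$ periods determines current activities and prices to within $\varepsilon$ in the mean. This holds for every fixed admissible continuation, also when $\pi=1$.

Classical global turnpike theorems rely on curvature, both without shocks [5] and with them [4]. For linear models one generally obtains only approach to a facet, unless its dynamics are restricted further [16]. The exponential decay of sensitivity in [20] assumes uniform second-order and constraint regularity conditions. A related effect of noise is the hyperbolicity of minimizers for randomly forced Lagrangians on a torus [14], where the kinetic energy is strictly convex. Theorem 3.0 requires neither curvature nor conditioning of the bases.

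## 4. Invariant optimal solutions

Let the data $Q,A,B,p,r$ be stationary and satisfy (A). Assume there are $\bar z=(\bar x,\bar u)\ge0$ and $\tilde x$ such that every component of

$$\bar w:=\big(Q\tilde x+(A-\pi B)'\bar u-p,\ \ r-(A-B)\bar x\big) \tag{9}$$

is at least $2\mu$, with $|\bar z|,|\tilde x|,|\bar w|\le b$.

Evers [11, Section 5] assumes $B\ge0$ and the solvability of $(A-B)'\bar u\ge p$, $(A-\pi B)\bar x\le r$ in non-negative vectors. If these two inequalities hold strictly, our assumption follows with $\tilde x=0$ and suitable $b,\mu$.

**Corollary 4.0.** *Under these assumptions and* (6)*, there is a stationary process $(\hat z_t)_{t\in\mathbf Z}$, determined by the shocks and bounded by $R$, that almost surely satisfies the perturbed optimality conditions* (2) *in every period. Consider the $T$-period program with these data and with any fixed initial state and terminal valuation for which it is admissible. Its solution satisfies*

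$$\mathbf E\,|z_t-\hat z_t|\le600\,d^2\kappa^{9/2}\exp\big(-\gamma\min(t-1,\,T-t)\big).$$

**Proof.** Let $z^{(k)}$ solve the program on $[-k,k]$ with initial state $\bar x$ and terminal multiplier $u_{k+1}=\bar u$. By (9) this program is admissible. Theorem 3.0 shows that $\mathbf E|z_t^{(k+1)}-z_t^{(k)}|$ is summable in $k$. So $z_t^{(k)}$ converges, almost surely and in the mean, to a limit $\hat z_t$. The bound $R$ and the optimality conditions pass to the limit.

By Theorem 3.0 again, the intervals $[-k+1,k+1]$ give the same limit. Hence shifting the shocks shifts $\hat z$, which proves stationarity. For the last assertion, compare $z$ with $z^{(k)}$ and let $k\to\infty$. ∎

Attraction can fail without shocks, however close $\pi<1$ is to one. Take $Q=0$, $A=1$, $B=-1$, $p=1$, $r=2$, with initial state $\frac12$ and zero terminal valuation. This program is admissible, using $\bar x=\frac12$ and $\bar u=2$. The multipliers $u_t=1-\pi u_{t+1}$ are positive, so the unique optimal path is $x_t=2-x_{t-1}$. It alternates between $\frac32$ and $\frac12$, whereas the invariant solution is $\hat x=1$.

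## 5. Higher discount rates

For fixed $d,b,\mu$, Theorem 2.0 permits discount rates up to a constant times $\sigma^2$. The next theorem shows that this order cannot be improved.

**Theorem 5.0.** *Let $\frac12\le\pi<1$ and $\rho\ge2\cdot10^5\sigma^2$. For arbitrarily large $T$ there is a linear program* (1) *with $m=n=2$, admissible with $b=30$ and $\mu=\frac12$, on which the Lemke algorithm with $h=(1,\dots,1)$ needs at least $e^{\rho T/11}/100$ pivots in expectation.*

**Proof.** Let $L$ be the least integer with $\pi^{L-1}\le\frac14$. Then $\pi^{L-1}\ge\frac18$ and $3\le L\le3/\rho$. Take $T=JL$ with $J\ge2$, and divide the periods into $J$ blocks of length $L$.

(i) *The program.* The activities $x_t=(k_t,e_t)$ are a stock and a purchase, and $k_0=3$. In the first period of a block the constraints are

$$k_t-e_t\le\tfrac32k_{t-1}-1,\qquad k_t-e_t\le11-\tfrac32k_{t-1}.$$

In the other periods they are

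$$k_t-e_t\le k_{t-1},\qquad k_t\le7.$$

The objective coefficient of $e_t$ is $-20$. That of $k_t$ is $8$ in the last period of a block and $0$ otherwise.

Take $\bar x_t=(1,2)$ and $\tilde x_t=0$. Take $\bar u_t=(1,1)$ in first periods and $\bar u_t=(1,10)$ otherwise. All components of (5) are then at least $1$, and all norms in (A) and (B) are below $30$.

(ii) *Good blocks.* Let $g_l^*$ be the shock to the objective coefficient of $k_l$. Call a block with last period $\tau$ good if:

- the two right-hand side shocks of its first period are at most $\frac1{20}$ in absolute value;
- so are all partial sums of the shocks to the first constraint, counted from its second period;
- $\big|\sum_{l=t}^\tau\pi^{l-\tau}g_l^*\big|\le\frac1{10}$ for every $t$ in the block.

The shocks are centred with variance at most $\sigma^2$, and $\pi^{l-\tau}\le8$. By Kolmogorov's inequality, a block fails to be good with probability at most

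$$400(L+1)\sigma^2+6400L\sigma^2\le7000L\sigma^2\le\tfrac19.$$

So all blocks are good with probability at least $(8/9)^J$. Assume this from now on.

(iii) *The ac-solutions for $0\le\theta\le1/(10L)$.* These are the primal-dual optima of the program in which $\theta$ is subtracted from every objective coefficient and added to every right-hand side.

Put $e_t=0$ and choose each $k_t$ in turn as large as possible. If a block is entered with stock $k\in[3,5.2]$, all its stocks lie within $0.2$ of

$$5-\tfrac32|k-4|\in[3.2,5].$$

So $k_t\in[3,5.2]$ throughout, and the constraints with nominal bound $7$ are slack.

In each period give a multiplier $q_t$ to one constraint that determines $k_t$, and multiplier zero to the other. Define the $q_t$ backwards from $q_{T+1}=0$ by the dual equations for the $k_t$. In a block ending at $\tau$, the value $q_t$ then lies within $0.2$ of

$$\pi^{\tau-t}\big(8\pm\tfrac32\pi q_{\tau+1}\big),$$

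the sign depending on the constraint chosen in period $\tau+1$. If $0\le q_{\tau+1}\le4$, then $0.05\le q_t\le14.2$ in the block, and $q_t\le3.7$ in its first period. By backward induction these bounds hold in all blocks.

So all $q_t$ are positive, and the dual constraints for the $e_t$ are slack. By complementary slackness, the path just described is the unique primal optimum.

(iv) *Counting.* On this interval of $\theta$, the stock $k_{jL}$ is continuous and piecewise affine. Its slopes satisfy

$$\alpha_1=L,\qquad\alpha_2=\tfrac52L,\qquad\alpha_{j+1}=\pm\tfrac32\alpha_j+L.$$

The second equation holds because $k_L\le3.7$, so that the first constraint determines $k_{L+1}$. It follows that $|\alpha_{j+1}|-2L\ge\frac32(|\alpha_j|-2L)$, and hence

$$|\alpha_J|\ge\tfrac12L(3/2)^{J-2}.$$

Since $k_T$ stays in an interval of length $2.2$, it has at least $(3/2)^J/99$ affine pieces.

The Lemke path starts at $\theta\ge7.5$ and, by Proposition 2.1, reaches $\theta=0$. Both $\theta$ and $k_T$ are affine along each edge, so every piece requires an edge of its own. By (ii), the expected number of pivots is at least $(4/3)^J/99$. As $J\ge\rho T/3$, the theorem follows. ∎

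Tent maps as optimal policies of discounted linear programs are due to Nishimura and Yano [18]. In the example above, which has time-dependent data and matrices $B_t$ with entries of both signs, successive folds are about $1/\rho$ periods apart. The shocks accumulated between two folds are then of order $\sigma/\sqrt\rho$. This explains why the transition from linear to exponential pivot counts occurs at discount rates of order $\sigma^2$.
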